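\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{lemma}[theo]{Lemma}
\newtheorem{corollary}[theo]{Corollary}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\NN}{\mathbb{N}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\supp}{\mathrm{supp}\,}
\newcommand{\tss}{\mathrm{TSS}}
\newcommand{\mss}{\mathrm{MSS}}
\newcommand{\mcx}{\mathcal{X}}
\newcommand{\mcr}{\mathcal{R}}
\newcommand{\mfn}{\mathfrak{N}_{\mathrm{fin}}}
\newcommand{\dtt}{d_{\mathrm{TT}}}
\newcommand{\drtt}{d_{\mathrm{RTT}}}
\newcommand{\csr}{\mathrm{CSR}}
\newcommand{\eps}{\varepsilon}
\newcommand{\tn}{\tilde{n}}
\newcommand{\bP}{\bar{P}}
\newcommand{\abs}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}

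\begin{document}

\title{What Distance-Based ANOVA Detects:\\ Consistency without Negative Type,\\ with Applications to Spatial Point Patterns}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study which group differences are detected by permutation tests based on Anderson's ANOVA statistic $F_A$ (PERMANOVA) and on the Levene-type statistic $L$ of M\"uller, Schuhmacher and Mateu. For fixed group proportions and under a moment condition, we find the exact consistency classes of $F_A$ and $\abs{F_A}$ in every separable metric space. Taking the absolute value removes the need for negative type. If the space satisfies Lebesgue's differentiation theorem, as the space of Euclidean point patterns with the transport-transform (TT) metric does, then each alternative with finite fourth moments is detected by $\abs{F_A}$ for all but finitely many powers $a\in[1,2]$ of the distance. With the usual squared TT-distances, $\abs{F_A}$ detects all differences between simple point processes with full support and exponential moments, provided that the order $p$ of the metric is neither $1$ nor $2$. For these two orders and a small penalty this is false, even if $L$ is used as well. Finally, if penalty and interaction range are on the scale of the point spacing, $L$ separates a weakly interacting Strauss process from complete spatial randomness at the best rate possible for any test, as the numbers of points and of replicates grow.
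\end{abstract}

\section{Introduction}

Replicated data in spatial statistics, ecology or imaging often come with a natural distance but without a linear structure. The standard analysis of variance for such data is the PERMANOVA of \citet{And01}, whose statistic $F_A$ needs only the pairwise distances. \citet{MSM22}, referred to as MSM22, complement it by a statistic $L$ of Levene type. Their declared aim is a pair of tests, one for location and one for dispersion, that detects group differences ``in some universality'', above all for point patterns with the TT-metric of \citet{MSM20}. They derive a null limit for $L$ and examine power by simulation. Which alternatives the pair detects is left open.

The available theory answers this question under a positivity assumption. Anderson's statistic is an energy statistic in the sense of \citet{RS10}, and it is consistent against all alternatives with enough moments if the power of the distance that enters it is of strong negative type; see \citet{Lyo13} and \citet{SSGF13}. The squared TT-metric on planar patterns is not even of negative type. \citet{CX21} allow kernels that are not positive semi-definite. They work with H\"older densities on a manifold and a shrinking bandwidth, so that the population statistic becomes positive again.

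A second line of research compares the probabilities of balls; see \citet{PTWZ18}, \citet{DCM24} and \citet{vD26}. This can work beyond negative type, but it uses other statistics and does not tell us what $F_A$ and $L$ do.

In the present paper we show that Anderson's statistic does not need positivity if one takes its absolute value. The reason is as follows. Under random permutations $F_A$ stays bounded in probability. Under an alternative it has a drift of order $n$ and fluctuations of order $\sqrt n$. Negative type controls the sign of the drift, whereas $\abs{F_A}$ diverges as soon as \emph{either} term is present. Both terms vanish only if certain differences of Fr\'echet functions are constant. Positivity of a quadratic form is thus replaced by injectivity of a linear map. We obtain the following results.

\begin{itemize}
\item Theorem~\ref{thm:crit} gives the exact consistency classes of $F_A$ and $\abs{F_A}$, and under a non-degeneracy condition that of $L$. It holds in any separable metric space, for fixed group proportions and under a moment condition.
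\item Theorem~\ref{thm:generic} shows that a generic power of the distance makes $\abs{F_A}$ consistent against any given alternative with finite fourth moments, if the space satisfies Lebesgue's differentiation theorem. This covers point patterns in $\RR^D$ and yields one test that is consistent against all these alternatives. No densities are needed.
\item Theorems~\ref{thm:fixed} and~\ref{thm:blind} treat a fixed power $a$ of the TT-metric of order $p$. For simple point processes with full support and light-tailed counts, and for a small penalty, universality holds exactly if $a/p$ is not an integer. See Table~\ref{tab:overview} for the usual case $a=2$.
\item Theorem~\ref{thm:strauss} accounts for the good performance of $L$ against point interaction that MSM22 observed. With penalty and interaction range on the scale of the point spacing, and with many points and replicates, $L$ detects a weak Strauss interaction whenever any test can.
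\end{itemize}

\begin{table}[htb]
\centering
\begin{tabular}{|c|c|c|}
\hline
 & $F_A$ \textit{and} $L$ & $\abs{F_A}$ \textit{and} $L$\\
\hline
$p\in\{1,2\}$ & no, Theorem~\ref{thm:blind}(b) & no for small penalty, Theorem~\ref{thm:blind}(a)\\
\hline
$p\notin\{1,2\}$ & no, Theorem~\ref{thm:blind}(b) & yes, Theorem~\ref{thm:fixed}\\
\hline
\end{tabular}
\caption{\label{tab:overview} Does the pair of tests detect every difference between two simple point processes on $[0,1]^2$ with full support and exponential moments? Here $F_A$ is computed from squared TT-distances.}
\end{table}

Several ideas are borrowed. That the sampling and permutation distributions of a statistic can differ in spread is the theme of \citet{CR13}; there it invalidates a test of a parameter, here it is a source of power. Choosing an analytic parameter at random follows \citet{CRSG15}. That a non-integer power encodes all moments is familiar from the equimeasurability theorem of \citet{Rud76}. Theorem~\ref{thm:strauss} combines an inequality of \citet{Sha62} for assignment problems with the generator method of \citet{BB92}, applied to a Gibbs process as in \citet{SS14}.

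We fix the notation in Section~\ref{sec:setup} and treat general metric spaces in Section~\ref{sec:general}. Sections~\ref{sec:pp} and~\ref{sec:strauss} concern point patterns, and Section~\ref{sec:concl} discusses consequences and limitations. Facts about permuted statistics are proved in the appendix.

\section{Distance-Based ANOVA}\label{sec:setup}

Let $(\mcx,d)$ be a separable metric space. We observe independent $X_1,\ldots,X_n$ in $k\ge2$ groups, where $X_s$ belongs to group $i(s)$ and has distribution $P_{i(s)}$. The group sizes are $n_i=\lambda_in$ with fixed $\lambda_i>0$, and $n\to\infty$ through values for which these are integers. Put $\bP=\sum_i\lambda_iP_i$ and
\[
H_{st}=\frac{\mathbf 1\{i(s)=i(t)\}}{n_{i(s)}}-\frac1n .
\]
The matrix $H$ is the orthogonal projection onto the vectors that are constant on groups and sum to zero. Hence its row sums vanish and $\sum_{s,t}H_{st}^2=\sum_sH_{ss}=k-1$.

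We allow exponents $a,b>0$ in the two statistics; MSM22 use $a=2$ and $b=1$. Anderson's statistic is
\[
F_A=\frac{n-k}{k-1}\,\frac{\mss}{\tss-\mss},\qquad
\tss=\frac1{2n}\sum_{s\ne t}d^a(X_s,X_t),\qquad
\mss=-\frac12\sum_{s\ne t}H_{st}\,d^a(X_s,X_t).
\]
The residual sum $\tss-\mss$ is nonnegative. If $d^a$ is of negative type, for instance a squared Euclidean distance, then also $\mss\ge0$, so that $\abs{F_A}=F_A$.

Let $d_{ij}$, $1\le j\le N_i=\binom{n_i}{2}$, be the values of $d^b$ on the pairs in group $i$, let $\bar d_i$ be their mean and $N=\sum_iN_i$. The Levene-type statistic is
\[
L=\frac{\frac1n\sum_{i<j}n_in_j(\bar d_i-\bar d_j)^2}{(k-1)\,S^2},\qquad
S^2=\frac1{N-k}\sum_{i=1}^k\sum_{j=1}^{N_i}(d_{ij}-\bar d_i)^2 .
\]
We read $x/0$ as $\pm\infty$ or $0$ according to the sign of $x$.

A superscript $\pi$ indicates that the group labels have been rearranged by a uniform permutation $\pi$ that is independent of the data. As in MSM22, the \emph{$U$-test} for a statistic $U$ uses a fixed number $M$ of independent permutations and rejects if
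\[
\frac{1+\#\{m\le M: U^{\pi_m}\ge U\}}{M+1}\le\alpha,\qquad\text{where }\frac1{M+1}\le\alpha<1 .
\]
It has level $\alpha$ for the hypothesis $P_1=\ldots=P_k$. We only use that it rejects if $U$ is larger than all permuted values and accepts if $U$ is smaller than all of them. A test is \emph{consistent} if its rejection probability tends to $1$.

\section{Consistency in General Metric Spaces}\label{sec:general}

\subsection{The Criterion}

Assume that
\begin{equation}\label{eq:mom}
\iint d^{2\max\{a,b\}}\,d\bP\,d\bP<\infty .
\end{equation}
By the triangle inequality and dominated convergence, the Fr\'echet functions $G_i(x)=\int d^a(x,y)\,P_i(dy)$ are finite and continuous. Define $g_i=G_i-\sum_j\lambda_jG_j$ and
\[
\Delta=-\frac12\sum_{i}\lambda_i\int g_i\,dP_i,\qquad
\tau^2=\sum_i\lambda_i\Var_{P_i}(g_i),\qquad
\vartheta_i=\iint d^b\,dP_i\,dP_i .
\]
We call $\bP$ \emph{non-degenerate} if $x\mapsto\int d^b(x,y)\,\bP(dy)$ is not $\bP$-a.s.\ constant.

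\begin{theo}\label{thm:crit}
Suppose that $P_1,\ldots,P_k$ are not all equal and satisfy \eqref{eq:mom}.
\begin{itemize}
\item[(a)] If $\Delta\ne0$ or $\tau>0$, the $\abs{F_A}$-test is consistent, and the power of the $F_A$-test tends to $1$, $\frac12$ or $0$ according to whether $\Delta>0$, $\Delta=0$ or $\Delta<0$. If $\Delta=\tau=0$, neither test is consistent.
\item[(b)] If $\vartheta_1,\ldots,\vartheta_k$ are not all equal, the $L$-test is consistent.
\item[(c)] If $\vartheta_1=\ldots=\vartheta_k>0$ and $\bP$ is non-degenerate, the $L$-test is not consistent. If in addition $\Delta=\tau=0$, the probability that all three tests accept has a positive lower limit.
\end{itemize}
\end{theo}

For two groups the division of labour between the statistics takes a simple form.

\begin{corollary}\label{cor:two}
Let $k=2$ in Theorem~\ref{thm:crit}. The $\abs{F_A}$-test is consistent if and only if $G_1-G_2$ is not constant on $\supp\bP$. If $G_1-G_2$ is a nonzero constant on $\supp\bP$ and $a=b$, the $L$-test is consistent.
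\end{corollary}

In Euclidean space with $a=2$ the function $G_1-G_2$ is constant exactly if the means agree, and the constant is then the difference of the total variances.

\begin{proof}[Proof of Theorem~\ref{thm:crit}]
Since $\bP$ is not a Dirac distribution, $\theta=\iint d^a\,d\bP\,d\bP$ is positive. The sum $\tss$ is invariant under permutations and $\tss/n\to\theta/2$ in probability. Lemma~\ref{lem:dec} gives $\mss^\pi=O_P(1)$, hence $F_A^\pi=O_P(1)$, and
\begin{equation}\label{eq:dec}
\mss=n\Delta-\sum_{s=1}^n\bigl(g_{i(s)}(X_s)-\EE g_{i(s)}(X_s)\bigr)+O_P(1).
\end{equation}

(a) If $\Delta\ne0$, then $F_A\to\mathrm{sign}(\Delta)\,\infty$ in probability, because $0\le\tss-\mss=O_P(n)$. If $\Delta=0$, then $F_A=\bigl(\frac{2}{(k-1)\theta}+o_P(1)\bigr)\mss$. For $\tau>0$ it follows from \eqref{eq:dec} that $F_A/\sqrt n$ has a centred normal limit with positive variance. So $\abs{F_A}\to\infty$ in probability, and $F_A$ lies above all permuted values, or below all of them, with probability tending to $\frac12$ each.

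If $\Delta=\tau=0$, then $F_A=O_P(1)$. Choose $z$ such that $\PP(\abs{F_A}\le z)\ge\frac34$ for large $n$. By Lemma~\ref{lem:perm} there is $\kappa>0$ such that $\PP(F_A^\pi>z\mid X_1,\ldots,X_n)\ge\kappa$ with probability tending to $1$. Both tests therefore accept with probability at least $\frac34\kappa^M-o(1)$.

(b) The numerator of $L$ is of exact order $n$ and $S^2=O_P(1)$, while $L^\pi=O_P(1)$ by Lemma~\ref{lem:perm}.

(c) We have $\bar d_i-\vartheta_i=O_P(n^{-1/2})$, so the numerator is $O_P(1)$. Under $P_i\otimes P_i$ the distance is not a.s.\ zero, and by separability it takes arbitrarily small values with positive probability. Thus $S^2$ has a positive limit and $L=O_P(1)$. Now argue as at the end of (a), using the joint statement of Lemma~\ref{lem:perm}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:two}]
With $g=G_1-G_2$ we have $g_1=\lambda_2g$ and $g_2=-\lambda_1g$. By continuity, $\tau=0$ means that $g$ equals a constant $c_i$ on $\supp P_i$ for $i=1,2$. In that case $\Delta=-\frac12\lambda_1\lambda_2(c_1-c_2)$, and for $a=b$ also $\vartheta_1-\vartheta_2=\int g\,d(P_1+P_2)=c_1+c_2$.
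\end{proof}

\subsection{Generic Exponents}

Write $B(x,r)$ for a closed ball. We say that $(\mcx,d)$ has the \emph{differentiation property} if, for all probability measures $Q\ll P$,
\[
\lim_{r\to0}\frac{Q(B(x,r))}{P(B(x,r))}=\frac{dQ}{dP}(x)\qquad\text{for $P$-almost every $x$.}
\]
Every finite-dimensional normed space has this property; see \citet[Sections~2.8 and~2.9]{Fed69}.

\begin{theo}\label{thm:generic}
Let $(\mcx,d)$ have the differentiation property. Suppose that $P_1,\ldots,P_k$ are not all equal and $\iint d^4\,d\bP\,d\bP<\infty$. Then the $\abs{F_A}$-test is consistent for all but finitely many $a\in[1,2]$. Moreover the test based on
\[
I=\int_1^2\abs{\mss(a)}\,da
\]
is consistent, where $\mss(a)$ is computed with exponent $a$.
\end{theo}

In particular one may draw $a$ uniformly from $[1,2]$, independently of the data. This gives a level $\alpha$ test that is consistent against all these alternatives and costs one ordinary PERMANOVA. Some condition on the space is needed. \citet{Dav71} constructs two different probability measures on a compact metric space that agree on all balls, and for them $G_1=G_2$ for every $a$.

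\begin{proof}
Suppose that $\Delta=\tau=0$ for infinitely many $a\in[1,2]$. Let $\rho_{i,x}$ be the image of the signed measure $P_i-\bP$ under $d(x,\cdot)$, and let $\rho_i=\int\rho_{i,x}\,P_i(dx)$. Then $g_i(x)=\int r^a\rho_{i,x}(dr)$. Let $\rho$ be any of the signed measures
\[
\rho_{i,x}-\rho_i\quad(x\in\supp P_i),\qquad\qquad\sum_i\lambda_i\rho_i .
\]
The function $z\mapsto\int r^z\rho(dr)$ is analytic on $0<\mathrm{Re}\,z<4$ and has infinitely many zeros in $[1,2]$, so it vanishes identically. On the line $\mathrm{Re}\,z=1$ it is the Fourier transform of the image of $r\,\rho(dr)$ under the logarithm. Hence $\rho=0$ on $(0,\infty)$, and since $\rho$ has total mass zero, $\rho=0$.

If $P_i=\bP$, then $\rho_i=0$. If $P_i\ne\bP$, the set $\{dP_i/d\bP>1\}$ has positive $P_i$-measure. By the differentiation property there is then an $x\in\supp P_i$ with
\[
\rho_i([0,r])=\rho_{i,x}([0,r])=P_i(B(x,r))-\bP(B(x,r))>0
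\]
for all small $r>0$. The second case occurs for some $i$, which contradicts $\sum_i\lambda_i\rho_i=0$. The first claim now follows from Theorem~\ref{thm:crit}(a).

By \eqref{eq:dec}, $\abs{\mss(a)}\to\infty$ in probability for almost every $a\in[1,2]$. For each $z$ the Lebesgue measure of $\{a\in[1,2]:\abs{\mss(a)}\le z\}$ therefore tends to $0$ in mean, so $I\to\infty$ in probability. On the other hand $\EE I^\pi$ is bounded by Lemma~\ref{lem:dec}.
\end{proof}

\section{Universality for Finite Point Patterns}\label{sec:pp}

Let $\mfn$ be the set of finite counting measures on a complete separable metric space $(\mcr,\varrho)$. We write $\abs\xi$ for the number of points of $\xi$ and $\xi(\phi)=\int\phi\,d\xi$. For a penalty $C>0$ and an order $p\ge1$ let $c(\xi,\eta)$ be the minimal cost of a partial matching of $\xi$ and $\eta$, where a matched pair $(x,y)$ costs $\varrho(x,y)^p$ and an unmatched point costs $C^p$. The TT-metric and its relative version are
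\[
\dtt(\xi,\eta)=c(\xi,\eta)^{1/p},\qquad\drtt(\xi,\eta)=\biggl(\frac{c(\xi,\eta)}{\max\{\abs\xi,\abs\eta\}}\biggr)^{1/p}.
\]
Both make $\mfn$ separable. With the cutoff distance $\ell=2^{1/p}C$ we have
\begin{equation}\label{eq:gain}
c(\xi,\eta)=C^p(\abs\xi+\abs\eta)-\max\sum_{(x,y)\text{ matched}}\bigl(\ell^p-\varrho(x,y)^p\bigr),
\end{equation}
so an optimal matching contains no pair at distance greater than $\ell$. In this section $d$ is either of the two metrics.

\begin{corollary}\label{cor:pp}
Let $\mcr\subset\RR^D$ be closed, with the Euclidean metric. The conclusions of Theorem~\ref{thm:generic} hold for arbitrary distributions $P_1,\ldots,P_k$ on $\mfn$ that are not all equal, provided that $d=\drtt$, or that $d=\dtt$ and $\int\abs\xi^{4/p}\bP(d\xi)<\infty$.
\end{corollary}

\begin{proof}
The moment condition follows from \eqref{eq:gain}. We check the differentiation property. The empty pattern is isolated. Let $m\ge1$, and lift the restrictions of $Q\ll P$ to $\{\abs\xi=m\}$ to symmetric measures $\tilde Q\ll\tilde P$ on $(\RR^D)^m$ by ordering the points at random. The density $d\tilde Q/d\tilde P$ is the lift of $dQ/dP$. A sufficiently small ball around an $m$-point pattern $\xi$ contains only $m$-point patterns, and no point is left unmatched. Its preimage is therefore a disjoint union of balls for the norm $(\sum_j\norm{x_j}^p)^{1/p}$, centred at the distinct orderings of $\xi$. By symmetry these balls all have the same $\tilde P$-measure and the same $\tilde Q$-measure. So the property is inherited from the normed space.
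\end{proof}

We turn to a fixed exponent, and put $q=a/p$. A distribution on $\mfn$ has \emph{full support} if it charges every nonempty open set. On a cube this holds for every distribution with a positive density with respect to complete spatial randomness (CSR), for example for Poisson processes with positive intensity and for Strauss processes without hard core.

\begin{theo}\label{thm:fixed}
Let $\mcr$ have no isolated points and let $q\notin\NN$. Let $P_1,\ldots,P_k$ be distributions of simple point processes, not all equal, such that
\begin{itemize}
\item[(i)] all of them except possibly one have full support;
\item[(ii)] $\abs\xi$ has moments of all orders under every $P_i$, and an exponential moment under at least one.
\end{itemize}
Then $\tau>0$, so the $\abs{F_A}$-test is consistent, for every penalty $C$. If $k=2$ and $P_1$ has full support, the test remains consistent when $P_2$ is replaced by $(1-t_n)P_1+t_nP_2$, where $t_n\le1$ and $t_n\sqrt n\to\infty$.
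\end{theo}

The next result shows that neither the condition on $q$ nor the absolute value can be dropped, and that $L$ does not make up for them.

\begin{theo}\label{thm:blind}
Let $\mcr=[0,1]^D$, $k=2$ and $b>0$.
\begin{itemize}
\item[(a)] Let $q\in\NN$, and let $\mcr$ contain $q+1$ points with mutual distances greater than $2\ell$. There are $P_1\ne P_2$, with densities between $\frac12$ and $\frac32$ with respect to any given $\csr(\lambda)$, $\lambda>0$, for which the probability that the $F_A$-, $\abs{F_A}$- and $L$-tests all accept has a positive lower limit.
\item[(b)] Let $D\ge2$, and let $a=2$ or $p\ge2$. For every $C$ there are distributions $P_1\ne P_2$ of simple point processes, with full support and exponential moments, for which the power of the $F_A$-test tends to $0$ and the $L$-test is not consistent.
\end{itemize}
\end{theo}

For $a=2$ we have $q\in\NN$ exactly if $p\in\{1,2\}$, which gives Table~\ref{tab:overview}. Both parts of Theorem~\ref{thm:blind} apply to the simulation setting of MSM22, where $D=2$, $p=2$ and $C=0.25$.

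\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
We show that the $P_i$ coincide if $g_i$ is $P_i$-a.s.\ constant for $k-1$ groups with full support. Let $i$ be one of these groups and $\mu=P_i-\bP$. By continuity,
\begin{equation}\label{eq:const}
\int d^a(\xi,\eta)\,\mu(d\eta)=g_0\qquad\text{for all }\xi\in\mfn
\end{equation}
with a constant $g_0$. For nonempty closed $A\subset\mcr$ define
\[
\phi_A(y)=\min\{\varrho(y,A),\ell\}^p-C^p\in[-C^p,C^p].
\]

\emph{Step 1: the law of $\eta(\phi_A)$ is the same in all groups.} Let $A$ be finite, $\xi_m=m\sum_{x\in A}\delta_x$ and $t=C^p\abs{\xi_m}$. If $\abs\eta\le m/2$, every point of $\eta$ can be matched to a nearest point of $A$. So \eqref{eq:gain} gives $c(\xi_m,\eta)=t+\eta(\phi_A)$, and
\[
d^a(\xi_m,\eta)=w_m\bigl(1+\eta(\phi_A)/t\bigr)^q,\qquad\abs{\eta(\phi_A)}/t\le\tfrac12,
\]
where $w_m=t^q$ for $\dtt$ and $w_m=C^a$ for $\drtt$. On $\{\abs\eta>m/2\}$ the quantities $d^a(\xi_m,\eta)$ and $\eta(\phi_A)^j$ are bounded by polynomials in $\abs\eta$ that do not depend on $m$. By (ii) their integrals over this set decay faster than any power of $m$. As $\mu$ has total mass zero, Taylor's formula turns \eqref{eq:const} into
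\[
\frac{g_0}{w_m}=\sum_{j=1}^J\binom qj t^{-j}\int\eta(\phi_A)^j\mu(d\eta)+O(t^{-J-1})\qquad(m\to\infty)
\]
for every $J$. No binomial coefficient vanishes. If $j\ge1$ were the first index with a nonzero integral, the right-hand side would be of exact order $t^{-j}$. The left-hand side is a constant multiple of $t^{-q}$ or of $t^0$, and $j\ne q$, so this is impossible.

Hence $\eta(\phi_A)$ has the same moments under $P_i$ and $\bP$. This holds for $k-1$ groups, and then for the last one because $\sum_i\lambda_i(P_i-\bP)=0$. One of the laws has an exponential moment and is determined by its moments, so all of them agree. The conclusion extends to nonempty closed $A$, since $\phi_{A_r}\to\phi_A$ pointwise for finite sets $A_r$ that increase to a dense subset of $A$.

\emph{Step 2: the void probabilities agree.} Let $B\subset\mcr$ be closed, let $m\ge0$ be an integer, and choose $\eps>0$ with $(m+1)\eps^p<C^p$. The finite intensity measure of $\bP$ has countably many atoms, and by Baire's theorem their complement is dense. Let $Z$ be a maximal $\eps/2$-separated subset of this complement. Then $Z$ is closed, countable and $\eps$-dense in $\mcr$, and $\eta(Z)=0$ almost surely in every group.

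For $A=B\cup Z$ we have $-C^p\le\phi_A\le-C^p+\eps^p$, with equality on the left exactly on $A$. Thus $\eta(\phi_A)>-mC^p$ if $\abs\eta<m$, and $\eta(\phi_A)<-mC^p$ if $\abs\eta>m$. Up to a null set,
\[
\{\eta(\phi_A)=-mC^p\}=\{\abs\eta=m,\ \eta(\mcr\setminus B)=0\}.
\]
Summing over $m$ and using Step~1, we see that all groups have the same void probabilities on open sets. By outer regularity of the intensity measures the same holds on Borel sets. Void probabilities determine a simple point process \citep[Theorem~9.2.XII]{DVJ08}, so $P_1=\ldots=P_k$. This proves $\tau>0$.

\emph{Step 3: local alternatives.} For $k=2$ and $P_1$ of full support we have shown that $\Var_{P_1}(g_1)>0$. Passing to the mixture multiplies $g_1$ by $t_n$. The part of the sum in \eqref{eq:dec} that belongs to the first group is then asymptotically normal on the scale $t_n\sqrt n\to\infty$, and it is independent of the other part. The bounds of Lemma~\ref{lem:dec} are uniform in $t_n$. Hence $\abs\mss\to\infty$ in probability and $\mss^\pi=O_P(1)$. Finally $\tss/n$ is bounded in probability, and the first group alone keeps it away from zero.
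\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:blind}]
In both examples $\bP$ will have full support and exponential moments. It is then non-degenerate. Indeed, as $\abs\xi\to\infty$ the continuous function $\int d^b(\xi,\eta)\bP(d\eta)$ tends to $\infty$ for $\dtt$. For $\drtt$ it tends to $C^b$, whereas its value at the empty pattern is smaller than $C^b$. Write $P=\csr(\lambda)$.

(a) Choose sets $B_0,\ldots,B_q\subset\mcr$ of positive volume with mutual distances greater than $2\ell$. Take functions $w_j$ on $B_j$ that are not a.e.\ zero, with $\int w_j(y)\,dy=0$ and $\abs{w_j}\le\frac12$. Put $u(\eta)=\prod_jw_j(y_j)$ if $\eta=\sum_{j=0}^q\delta_{y_j}$ with $y_j\in B_j$, and $u(\eta)=0$ otherwise. Let $P_1=(1+u)P$ and $P_2=(1-u)P$.

No point of a pattern $\xi$ lies within distance $\ell$ of two of the $y_j$. By \eqref{eq:gain},
\[
c(\xi,\eta)=C^p\abs\xi+\sum_{j=0}^q\phi_{\supp\xi}(y_j),
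\]
where $\phi_\emptyset=C^p$. Every term in the expansion of $c(\xi,\eta)^q$ omits one of the $q+1$ variables $y_j$, and so it integrates to zero against $u\,dP$. The denominator in $\drtt$ does not depend on the $y_j$. Hence $G_1=G_2$ for both metrics, and $\Delta=\tau=0$. Furthermore
\[
\vartheta_1-\vartheta_2=4\iint u(\xi)\,d^b(\xi,\eta)\,P(d\xi)\,P(d\eta)
\]
is linear in $w_0$, so it vanishes for a suitable $w_0\ne0$. Apply Theorem~\ref{thm:crit}(c).

(b) Fix distinct interior points $z_1,\ldots,z_m$, and let $e_\varphi=(\cos\varphi,\sin\varphi,0,\ldots,0)$. Under the distribution $U_\varphi$ we place around each $z_j$, independently and with probability $\frac12$ each, either the two points $z_j\pm re_\varphi$ or the two points $z_j\pm re_{\varphi+\pi/2}$. For small $r$, optimal matchings between such patterns match all points, each to a point with the same centre. The cost between a pattern from $U_\varphi$ and one from $U_{\varphi+\pi/4}$ is always $c_0=2mr^p(2-\sqrt2)^{p/2}$. The cost between two independent patterns from the same distribution is
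\[
c_0\,(2+\sqrt2)^{p/2}\,Y/m,\qquad Y\sim\mathrm{Bin}(m,\tfrac12).
\]
The $q$-th moment of $(2+\sqrt2)^{p/2}Y/m$ exceeds $1$ if $a=2$ and $m=1$, and also if $p\ge2$ and $m$ is large. Put $P_1=\frac12(P+U_\varphi)$ and $P_2=\frac12(P+U_{\varphi+\pi/4})$. Then
\[
\Delta=-\tfrac12\lambda_1\lambda_2\iint d^a\,d(P_1-P_2)\,d(P_1-P_2)<0
\]
for every $\varphi$. Adding $\pi/4$ to $\varphi$ exchanges $P_1$ and $P_2$, so by continuity $\vartheta_1=\vartheta_2$ for some $\varphi$. Apply Theorem~\ref{thm:crit}(a) and (c).
\end{proof}

\section{Detecting Interaction between Points}\label{sec:strauss}

Consistency says little about the required sample size when each pattern has many points. We therefore take up the interaction experiment of MSM22 and let the number of points grow. Let $\mcr\subset\RR^D$ be a cube of volume $v$, and fix $C$, $p$ and a range $R>0$. Let $P_1=\csr(1)$. Let $P_2$ be the Strauss distribution, whose density with respect to $P_1$ is proportional to
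\[
\beta^{\abs\xi}(1-\eps)^{s_R(\xi)},
\]
where $s_R(\xi)$ counts the pairs of points at distance at most $R$. The activity $\beta$ is chosen such that both groups have $v$ points on average. After rescaling, this is the unit cube with intensity $v$, and with $C$ and $R$ proportional to $v^{-1/D}$.

\begin{theo}\label{thm:strauss}
Let $n_1=n_2=\tn$, $d=\dtt$ and $b=1$. Suppose that $\tn\to\infty$, $v\to\infty$ and $0<\eps\to0$, at arbitrary relative rates. If
\[
\tn\,v\,\eps^2\to\infty,
\]
the $L$-test is consistent. Otherwise no sequence of level $\alpha$ tests is consistent.
\end{theo}

\begin{proof}
The letters $K$ and $\kappa$ denote positive constants that depend only on $C,p,R,D$ and may change from line to line. All statements are for large $v$ and small $\eps$. Let $\Pi\sim P_1$ and $\Xi\sim P_2$. Write $\nabla_x\Phi(\xi)=\Phi(\xi+\delta_x)-\Phi(\xi)$; for functions of two patterns $\nabla_x$ acts on the first. Let $B_x=B(x,R)\cap\mcr$ and let $v_R$ be the volume of a ball of radius $R$.

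\medskip\noindent\emph{Step 1: comparison of $P_1$ and $P_2$.}
The conditional intensity of $\Xi$ is $\Lambda(x,\xi)=\beta(1-\eps)^{\xi(B_x)}$, and the Georgii--Nguyen--Zessin formula reads
\begin{equation}\label{eq:gnz}
\EE\sum_{x\in\Xi}u(x,\Xi-\delta_x)=\int_\mcr\EE\bigl[\Lambda(x,\Xi)\,u(x,\Xi)\bigr]dx .
\end{equation}
For $u=1$ it gives $\int\EE\Lambda(x,\Xi)\,dx=v$. Since $\int\EE\,\Xi(B_x)\,dx\le v_Rv$, Jensen's inequality yields $1\le\beta\le(1-\eps)^{-v_R}\le2$. As $\Lambda\le2$, the process $\Xi$ can be realized as a subset of a $\csr(2)$-process \citep{GK97}. The boundary layer of $\mcr$ has volume $o(v)$, so $\int\EE\,\Xi(B_x)\,dx=v_Rv-o(v)$. Taking expectations in
\[
\Lambda(x,\Xi)-1=\beta-1-\eps\,\Xi(B_x)+O\bigl(\eps^2(1+\Xi(B_x))^2\bigr)
\]
and integrating over $x$, we find $\beta-1=\eps v_R+o(\eps)$. Consequently
\begin{equation}\label{eq:lam}
\abs{\Lambda(x,\xi)-1}\le K\eps\bigl(1+\xi(B_x)\bigr),\qquad
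\sup_x\EE\bigl|\Lambda(x,\Xi)-1-\eps\bigl(v_R-\Xi(B_x)\bigr)\bigr|=o(\eps).
\end{equation}

Let $\xi_t$ arise from $\xi$ by retaining each point with probability $e^{-t}$ and adding an independent $\csr(1-e^{-t})$-process, and put $T_t\Phi(\xi)=\EE\Phi(\xi_t)$. This semigroup has the limit distribution $P_1$ and the generator $\int\nabla_x\Phi(\xi)\,dx-\sum_{x\in\xi}\nabla_x\Phi(\xi-\delta_x)$, and it satisfies $\nabla_xT_t=e^{-t}T_t\nabla_x$. Integrating $\frac{d}{dt}\EE T_t\Phi(\Xi)$ over $t$ and using \eqref{eq:gnz} gives, for $\Phi$ of polynomial growth in $\abs\xi$,
\begin{equation}\label{eq:stein}
\EE\Phi(\Xi)-\EE\Phi(\Pi)=\int_\mcr\EE\bigl[(\Lambda(x,\Xi)-1)\,\Gamma_x(\Xi)\bigr]dx,\qquad
\Gamma_x=\int_0^\infty e^{-t}\,T_t\nabla_x\Phi\,dt .
\end{equation}

\medskip\noindent\emph{Step 2: the lower bound.}
Take $\Phi=\log(dP_2/dP_1)$. Then $\nabla_x\Phi=\log\Lambda(x,\cdot)$, so $\abs{\Gamma_x(\xi)}\le K\eps(1+\xi(B_x))$. By \eqref{eq:lam} and \eqref{eq:stein} the Kullback--Leibler divergences satisfy
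\[
\mathrm{KL}(P_2\,\|\,P_1)+\mathrm{KL}(P_1\,\|\,P_2)\le Kv\eps^2 .
\]
Consider a level $\alpha$ test with type II error probability $e$. Comparing with the case where both groups follow $P_1$, the data processing inequality gives $(1-\alpha)\log(1/e)-\log2\le K\tn v\eps^2$. So $e$ stays away from zero along any subsequence on which $\tn v\eps^2$ is bounded.

\medskip\noindent\emph{Step 3: differences of the TT-distance.}
As $L$ is scale invariant, we replace $\dtt$ by $f=(c/v)^{1/p}$. Fix $j\in\{1,2\}$, let $Y\sim P_j$ and put $\Phi_j(\xi)=\EE f(\xi,Y)$. Call $x$ \emph{interior} if $U_x=B(x,3\ell+R)$ lies in $\mcr$. Call $(x,y)$ \emph{good} if $x$ is interior and $\norm{x-y}\le\min\{R,\ell/4\}$. The good pairs have measure at least $\kappa v$. We claim that for all $\xi,x,y$,
\begin{gather}
\EE\abs{\nabla_xf(\xi,Y)}^4\le Kv^{-4},\qquad\nabla_x\nabla_y\Phi_j(\xi)\ge-Kv^{-2},\label{eq:inc}\\
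\nabla_x\nabla_y\Phi_j(\xi)\ge\kappa/v\qquad\text{if $(x,y)$ is good, $\xi(U_x)=0$ and $\abs\xi\le4v$.}\label{eq:pos}
\end{gather}

For interior $x$ consider the events
\[
E_0(x)=\{Y(U_x)=0\},\qquad E_1(x)=\{Y(U_x)=Y(B(x,\ell/4))=1\}.
\]
Given $Y$ outside $U_x$, both have probability at least $\kappa$. Indeed, the unnormalized conditional density of the pattern $\zeta$ in $U_x$ is at most $2^{\abs\zeta}$, and it is at least $1$ on these events.

Choose at least $\kappa v$ disjoint balls $U_z$ in $\mcr$ and fix $\xi$. If $\xi$ has a point in $B(z,2\ell)$, this point is unmatched on $E_0(z)$. If not, the point of $Y$ in $U_z$ is unmatched on $E_1(z)$. Thus $c(\xi,Y)/C^p$ stochastically dominates a binomial variable with mean at least $\kappa v$, and for some constant $\kappa_0>0$,
\[
\sup_\xi\PP\bigl(c(\xi,Y)<\kappa_0v\bigr)\le e^{-\kappa_0v}.
\]
We always have $\abs{\nabla_xc}\le C^p$ and $\abs{\nabla_xf}\le C$, so this event is negligible in \eqref{eq:inc} and \eqref{eq:pos}. On its complement Taylor's formula gives
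\[
\abs{\nabla_xf}\le K/v,\qquad
\nabla_x\nabla_yf=\frac1{pv}\Bigl(\frac cv\Bigr)^{1/p-1}\nabla_x\nabla_yc+O(v^{-2}).
\]
By \citet{Sha62}, the maximal weight of a bipartite matching is submodular in the set of vertices on one side. In view of \eqref{eq:gain} this says that $\nabla_x\nabla_yc\ge0$, which proves \eqref{eq:inc}.

In the situation of \eqref{eq:pos}, suppose that $E_1(x)$ occurs and let $z$ be the point of $Y$ in $U_x$. Then $x$ and $y$ can only be matched to $z$, and $z$ only to one of them. By \eqref{eq:gain},
\[
\nabla_x\nabla_yc=\ell^p-\max\{\norm{x-z},\norm{y-z}\}^p\ge\ell^p/2 .
\]
With probability at least $\kappa$ we have both $E_1(x)$ and $\abs Y\le4v$, and then $c/v\le8C^p$. This proves \eqref{eq:pos}.

\medskip\noindent\emph{Step 4: means and variances.}
Let $\theta_{ij}=\iint f\,dP_i\,dP_j$, and apply \eqref{eq:stein} to $\Phi_j$. By \eqref{eq:inc} we have $\abs{\Gamma_x}\le K/v$, so $\abs{\theta_{2j}-\theta_{1j}}\le K\eps$. By \eqref{eq:gnz} and \eqref{eq:lam},
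\[
\EE\bigl[\Xi(B_x)\Gamma_x(\Xi)\bigr]=\int_{B_x}\EE\,\Gamma_x(\Xi+\delta_y)\,dy+O(\eps/v).
\]
Outside the boundary layer, $B_x$ has volume $v_R$. Inserting the second part of \eqref{eq:lam} into \eqref{eq:stein} therefore yields
\[
\theta_{1j}-\theta_{2j}=\eps\int_\mcr\int_{B_x}\int_0^\infty e^{-2t}\,\EE\,\nabla_x\nabla_y\Phi_j(\Xi_t)\,dt\,dy\,dx+o(\eps).
\]
The process $\Xi_t$ is dominated by $\csr(2)$, so $\Xi_t(U_x)=0$ and $\abs{\Xi_t}\le4v$ hold together with probability at least $\kappa$. By \eqref{eq:inc} and \eqref{eq:pos} the expectation is at least $\kappa/v$ for good pairs and at least $-Kv^{-2}$ for all pairs. Adding the cases $j=1,2$, we obtain
\begin{equation}\label{eq:means}
\theta_{11}-\theta_{22}\ge\kappa\eps,\qquad\abs{\theta_{ij}-\theta_{11}}\le K\eps .
\end{equation}

The spectral gap estimate of \citet{Wu04} for nonnegative pair potentials states in our case that
\[
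(1-\beta\eps v_R)\Var\,\Phi(\Xi)\le\int_\mcr\EE\bigl[\Lambda(x,\Xi)(\nabla_x\Phi(\Xi))^2\bigr]dx .
\]
It includes the Poisson case $\eps=0$. Applying it in each argument of $f$ and using \eqref{eq:inc} gives
\begin{equation}\label{eq:var}
\Var_{P_i\otimes P_j}(f)\le K/v .
\end{equation}
Let $\sigma^2$ and $m_4$ be the variance and the fourth central moment of $f$ under $P_1\otimes P_1$. The same inequality applied to $(f-\theta_{11})^2$, together with the Cauchy--Schwarz inequality, gives $m_4\le Kv^{-2}+Kv^{-1}\sqrt{m_4}$. The second term of the Fock space expansion of the variance \citep[Theorem~18.6]{LP17} gives
\[
\sigma^2\ge\Var\,\Phi_1(\Pi)\ge\frac12\iint\bigl(\EE\,\nabla_x\nabla_y\Phi_1(\Pi)\bigr)^2dx\,dy .
\]
Restricting the integral to good pairs, we conclude that
\begin{equation}\label{eq:four}
\sigma^2\ge\kappa/v,\qquad m_4\le K/v^2 .
\end{equation}

\medskip\noindent\emph{Step 5: the test.}
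Let $\tn v\eps^2\to\infty$. We have $L=\tn(\bar d_1-\bar d_2)^2/(2S^2)$, computed from $f$. Recall that a $U$-statistic of degree two based on $m$ observations has variance at most $2/m$ times that of its kernel. By \eqref{eq:means} and \eqref{eq:var}, $\bar d_1-\bar d_2\ge\kappa\eps$ with probability tending to $1$, and $S^2=O_P(1/v)$. Hence $1/L=O_P\bigl((\tn v\eps^2)^{-1}\bigr)$.

Let $e_s=\pm1$ encode the permuted group of $X_s$, and put $r_s=\sum_{t\ne s}(f(X_s,X_t)-\theta_{11})$. Since the groups have equal size,
\[
\bar d_1^{\,\pi}-\bar d_2^{\,\pi}=\frac1{\tn(\tn-1)}\sum_se_sr_s .
\]
Given the data, the sum has second moment at most $2\sum_sr_s^2$. By \eqref{eq:means} and \eqref{eq:var} it follows that $\tn\,\EE(\bar d_1^{\,\pi}-\bar d_2^{\,\pi})^2\le K(1/v+\eps^2)$.

One of the permuted groups contains at least $\tn/2$ patterns from $P_1$, which are i.i.d.\ given $\pi$. By \eqref{eq:four} the empirical variance of their pairwise values of $f$ is $\sigma^2+O_P(v^{-1}\tn^{-1/2})$. A sum of squared deviations from the mean cannot decrease when further values are included. So $(S^\pi)^2\ge\kappa/v$ with probability tending to $1$, and $L^\pi=O_P(1+v\eps^2)$. Altogether
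\[
\frac{L^\pi}{L}=O_P\Bigl(\frac1{\tn v\eps^2}+\frac1\tn\Bigr)=o_P(1),
\]
and the $L$-test is consistent.
\end{proof}

\section{Conclusions and Discussion}\label{sec:concl}

The pair of tests in MSM22 is not universal for planar point patterns, but a small change makes it so under the conditions of Theorem~\ref{thm:fixed}. One uses $\abs{F_A}$ and a power of the distance that is not a multiple of the order. For the customary order $p=2$ it suffices to enter the TT-distances into the sums of squares without squaring them. For processes outside the scope of that theorem, such as two hard core processes, a random exponent or the statistic $I$ serves the same purpose. No barycenters are needed.

Theorems~\ref{thm:generic} and~\ref{thm:fixed} give no bound on the sample size. Their proofs use very small balls and very large patterns, respectively, so $\Delta$ and $\tau$ may be tiny. This is a reason to keep $L$, which by Theorem~\ref{thm:strauss} is sensitive to weak Strauss interaction at the optimal rate. That theorem supports a penalty proportional to the typical distance between neighbouring points. We have not proved that other scalings of the penalty, or $\abs{F_A}$ alone, fail to reach this rate.

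We also leave open whether $\abs{F_A}$ is universal for integer $a/p$ when the penalty is too large for Theorem~\ref{thm:blind}(a) to apply. Tests for single factors in two-way designs, where the null hypothesis does not imply exchangeability, are not covered by our results.

\appendix

\section{Auxiliary Results for Theorem~\ref{thm:crit}}

The tools in this appendix are classical. We give the proofs because our kernels are indefinite and the pooled observations are not identically distributed. The first bound comes from the moment calculation of \citet{Man67}.

\begin{lemma}\label{lem:mantel}
There is $K=K(k)$ such that, for $n\ge4$ and every symmetric real array $(e_{st})$,
\[
\EE\Bigl(\sum_{s\ne t}H^\pi_{st}e_{st}\Bigr)^2\le\frac K{n^2}\sum_{s\ne t}e_{st}^2 .
\]
\end{lemma}

\begin{proof}
Let $S_2(e)$, $S_3(e)$ and $S_4(e)$ be the sums of $e_{st}^2$, $e_{st}e_{su}$ and $e_{st}e_{uw}$ over distinct indices. With falling factorials $(n)_j$, the left-hand side equals
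\[
\frac{2S_2(H)S_2(e)}{(n)_2}+\frac{4S_3(H)S_3(e)}{(n)_3}+\frac{S_4(H)S_4(e)}{(n)_4}.
\]
In terms of $r_s=\sum_{t\ne s}e_{st}$ we have $S_3=\sum_sr_s^2-S_2$ and $S_4=(\sum_sr_s)^2-4S_3-2S_2$. By the Cauchy--Schwarz inequality, $\abs{S_3(e)}\le nS_2(e)$ and $\abs{S_4(e)}\le3n^2S_2(e)$. For the array $H$ we have $r_s=-H_{ss}$, so all $S_j(H)$ are bounded in terms of $k$.
\end{proof}

\begin{lemma}\label{lem:dec}
Let $m_2=\max_{i,j}\iint d^{2a}\,dP_i\,dP_j<\infty$. Both $\mss^\pi$ and the remainder in \eqref{eq:dec} have second moment at most $K(k)\,m_2$.
\end{lemma}

\begin{proof}
The first claim follows from Lemma~\ref{lem:mantel} by conditioning on the data. For the second let $\theta_{ij}=\int G_j\,dP_i$. For $s\ne t$ in groups $i$ and $j$ write
\[
d^a(X_s,X_t)=\theta_{ij}+\bigl(G_j(X_s)-\theta_{ij}\bigr)+\bigl(G_i(X_t)-\theta_{ij}\bigr)+Z_{st}.
\]
The $Z_{st}$, $s<t$, are centred and uncorrelated, with $\EE Z_{st}^2\le m_2$. Since $\sum_tH_{st}G_{i(t)}=g_{i(s)}$, the remainder in \eqref{eq:dec} equals
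\[
\frac12\sum_sH_{ss}\theta_{i(s)i(s)}+\sum_sH_{ss}\bigl(G_{i(s)}(X_s)-\theta_{i(s)i(s)}\bigr)-\sum_{s<t}H_{st}Z_{st}.
\]
Now use $\sum_sH_{ss}=\sum_{s,t}H_{st}^2=k-1$.
\end{proof}

\begin{lemma}\label{lem:perm}
Assume \eqref{eq:mom} and that $\bP$ is not a Dirac distribution. The conditional law of $(F_A^\pi,L^\pi)$ given the data converges weakly, in probability, to the law of a pair $(F^*,L^*)$ of finite random variables. For every $z$ we have $\PP(F^*>z)>0$, and $\PP(F^*>z,\,L^*>z)>0$ if $\bP$ is non-degenerate.
\end{lemma}

\begin{proof}
Write $H=VV'$, where $V\in\RR^{n\times(k-1)}$ has orthonormal columns. These sum to zero, and the rows satisfy $\norm{V_s}^2=H_{ss}=O(1/n)$. For $\psi$ in the space $L_0^2(\bP)$ of centred square integrable functions put $W_n(\psi)=\sum_sV_{\pi(s)}\psi(X_s)$. Empirical means and inner products of such functions converge to those under $\bP$, and $\max_s\abs{\psi(X_s)}=o_P(\sqrt n)$. By the combinatorial central limit theorem \citep{Hoe51} and the Cram\'er--Wold device, the conditional finite-dimensional distributions of $W_n$ converge in probability to those of $W=(W_1,\ldots,W_{k-1})$. Here the $W_j$ are independent isonormal Gaussian processes on $L_0^2(\bP)$.

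The number $n_{ij}$ of observations from $P_j$ in the permuted group $i$ is $n_i\lambda_j+O_P(\sqrt n)$. Conditioning on $\pi$ and applying the law of large numbers shows that $\sum_sH^\pi_{ss}w(X_s)\to(k-1)\int w\,d\bP$ in probability for every $w\in L^1(\bP)$.

In $L^2(\bP\otimes\bP)$ we have the spectral decomposition
\[
d^a(x,y)=u(x)+u(y)+\sum_l\omega_l\psi_l(x)\psi_l(y),
\]
with orthonormal $\psi_l\in L^2_0(\bP)$, $\sum_l\omega_l^2<\infty$ and $\int u\,d\bP=\theta/2>0$. The additive part contributes $\sum_sH_{ss}^\pi u(X_s)$ to $\mss^\pi$, and the $l$-th term contributes
\[
-\frac{\omega_l}2\Bigl(\norm{W_n(\psi_l)}^2-\sum_sH^\pi_{ss}\psi_l(X_s)^2\Bigr).
\]
By Lemma~\ref{lem:mantel} and $P_i\le\bP/\lambda_i$, the contribution of all $l>m$ has second moment $O(\sum_{l>m}\omega_l^2)$, uniformly in $n$. So $F_A^\pi$ has the limit
\[
F^*=1-\frac1{(k-1)\theta}\sum_l\omega_l\bigl(\norm{W(\psi_l)}^2-(k-1)\bigr).
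\]

Next write $d^b(x,y)=\vartheta+\phi(x)+\phi(y)+e(x,y)$, with $\phi\in L_0^2(\bP)$ and $\int e(\cdot,y)\bP(dy)=0$. Then
\[
\sum_jn_{ij}\int e(\cdot,y)P_j(dy)=\sum_j(n_{ij}-n_i\lambda_j)\int e(\cdot,y)P_j(dy).
\]
Decomposing as in Lemma~\ref{lem:dec}, we see that given $\pi$ the sum of $e$ over the pairs in the permuted group $i$ has mean $O_P(n)$ and variance $O_P(n^2)$. Thus $\bar d_i^{\,\pi}-\vartheta$ is twice the group mean of $\phi$, up to $O_P(1/n)$, and the numerator of $L^\pi$ is $4\norm{W_n(\phi)}^2+o_P(1)$. By the law of large numbers for $U$-statistics, $(S^\pi)^2$ tends to $\sigma^2=\Var_{\bP\otimes\bP}(d^b)$, which is positive as in the proof of Theorem~\ref{thm:crit}(c). Jointly with $F_A^\pi$, the statistic $L^\pi$ therefore has the limit
\[
L^*=\frac{4\,\norm{W(\phi)}^2}{(k-1)\sigma^2}.
\]

Finally let $B$ and $B'$ be small balls around two different points $x,x'\in\supp\bP$, and put $\psi=\mathbf 1_B/\bP(B)-\mathbf 1_{B'}/\bP(B')$. Then $\sum_l\omega_l\langle\psi,\psi_l\rangle^2=\iint d^a\,\psi\otimes\psi\,d\bP\,d\bP$ is close to $-2d^a(x,x')$, hence negative. If $\bP$ is non-degenerate, then $\phi\ne0$, and a small perturbation of $\psi$ also achieves $\langle\psi,\phi\rangle\ne0$. Replace $W_1$ by $W_1+s\langle\psi,\cdot\rangle$. As $s\to\infty$, the shifted $F^*$ tends to $+\infty$ almost surely, and so does the shifted $L^*$ in the non-degenerate case. By the Cameron--Martin theorem the shifted law is equivalent to the original one, which proves the last claim.
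\end{proof}

\end{document}
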